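# When Averaging Two Inverse Jacobians Helps: Q-Step Methods on Large Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The q-step method of Argyros and George freezes the mean of two inverse Jacobians. We ask whether such a mean can be better than both of its terms. We consider Gaussian polynomial systems with a prescribed root, a predictor of $m\ge2$ Newton steps, and a deterministic initial point in an explicit range of distances from the root. As the dimension tends to infinity with $q$ fixed, we find the exact limit of the error after the first cycle, for every weighting of the mean. There is a sharp radius. Below it this limit tends to zero with $q$ at an explicit geometric rate, and above it the limit tends to infinity. The formula for the rate is minimized by an explicit proper mean. For $m\ge3$, the same weights minimize the limiting error for all $q$ at once, and some proper mean has a strictly larger radius than either inverse alone. For $m=2$, equal weights have a larger radius than either inverse on cubic systems, but not on quadratic ones.

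***Keywords*:** multi-step method, frozen Jacobian, harmonic mean, radius of convergence, random polynomial system

## 1. Introduction

A large nonlinear system

$$F(x)=0,\qquad F:\mathbb R^N\to\mathbb R^N, \tag{1}$$

is often solved by factoring a few Jacobians and reusing them for many cheap corrections [12]. Argyros and George [1] study a method of this kind. Its frozen operator, as printed and used there, equals the mean of the inverse Jacobians at the current point and at its Newton image. This mean also appears in the harmonic mean variants of Newton's method [8, 11]. We allow weights $\alpha\in[0,1]$ and $\beta=1-\alpha$, and use $m$ Newton steps as the predictor:

$$
\begin{aligned}
y_n^{(0)}&=x_n,& y_n^{(i+1)}&=y_n^{(i)}-F'(y_n^{(i)})^{-1}F(y_n^{(i)}),&&0\le i<m,\\
z_n^{(0)}&=y_n^{(m)},& z_n^{(j+1)}&=z_n^{(j)}-\varphi_nF(z_n^{(j)}),&&0\le j<q,\\
x_{n+1}&=z_n^{(q)},&\varphi_n&=\alpha F'(x_n)^{-1}+\beta F'(y_n^{(1)})^{-1}.
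\end{aligned}\tag{2}
$$

The method of [1], with the double Newton step of its Section 3 as predictor, is the case $\alpha=1/2$, $m=2$.

Why should one average at all? The order of convergence gives no reason. For $F(x)=x+x^2$ we have $\varphi_n=1-2\alpha x_n+O(x_n^2)$, so a correction gains two orders when $\alpha=0$ and only one otherwise. Lipschitz-type estimates, such as those in [1, 7, 14], give no reason either. Suppose that $\|F'(x)-I\|\le\|x-x^*\|$ near a root $x^*$, and that the Jacobians are taken at distances $a,b<1$ from it. Then

$$\|I-\varphi_n\|\le\alpha\frac a{1-a}+\beta\frac b{1-b},$$

with equality for $F(x)=x-x|x|/2$. This bound is affine in $\alpha$, so it is smallest at an endpoint.

We show that the answer changes for typical large systems. We use the Gaussian model of Belga Fedeli, Fyodorov and Ipsen [3] without its random linear term. In this model successive Newton errors become orthogonal, and the errors in the two inverses become uncorrelated. For $m\ge2$, initial distances satisfying condition (A₃) below, and $N\to\infty$ with $q$ fixed, we obtain:

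- the exact limiting error of the first cycle (Theorem 2.3);
- a sharp radius for this error as $q\to\infty$, and the exact rate below that radius (Theorem 2.5);
- the weights that minimize the rate, which for $m\ge3$ also minimize the limiting error for every $q$ (Theorem 2.6).

The closest earlier results that we know are the following. The paper [3] counts the other roots around the prescribed one, but does not study an iteration. Benning and Döring [4] prove deterministic limits for gradient span algorithms, a class that excludes preconditioning. Celentano et al. [6] treat first-order and saddle point updates built from one Gaussian matrix. Neither framework covers (2). Averaging inverse Hessians of different data samples is known in distributed optimization [15], whereas here both Jacobians are exact and come from one orbit of one system.

We borrow Gaussian conditioning from [4, 5], and the use of the full Fock space from free probability (see [9, 10] for related spectral results). Recursions for two-time correlations come from dynamical mean-field theory [13]. The optimal weights have the form of classical inverse-variance weights. The new point is that for $m\ge3$ they remain exactly optimal through any number of dependent, nonlinear corrections.

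Section 2 contains the convergence analysis, and Section 3 bounds the radii for cubic and quadratic systems.

## 2. Local convergence analysis

We first introduce the conditions and the scalar functions. Norms are Euclidean. We write w.h.p. for "with probability tending to one as $N\to\infty$", and $a\approx b$ when $a-b\to0$ in probability.

**(A₁)** The polynomial $\xi(s)=\sum_{l=2}^d\xi_ls^l$ is nonzero and has nonnegative coefficients, and

$$F(x)=x-E(x),\qquad E(x)=\sum_{l=2}^d\sqrt{\xi_l}\,G_l\,x^{\otimes l}.$$

The entries of the $N\times N^l$ matrices $G_l$ are independent centered Gaussians of variance $1/N$. Thus $x^*=0$ is a root and $F'(x^*)=I$.

**(A₂)** We have $m\ge2$, and $x_0$ is deterministic with $\|x_0\|=t>0$. None of $\xi,m,\alpha,t,q$ depends on $N$.

**(A₃)** Put $\eta(s)=\sum_l(l-1)^2\xi_ls^l$ and

$$T_0=t^2,\qquad\tau_i=\xi'(T_i),\qquad T_{i+1}=\frac{\eta(T_i)}{1-\tau_i}.$$

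We require $\tau_i<1$ for $0\le i<m$.

Condition (A₃) holds exactly on an interval $0<t<\bar t$. On it the $T_i$ are continuous and strictly increasing in $t$, and $T_m\to\infty$ as $t\uparrow\bar t$. Set

$$T=T_m,\qquad\lambda=\frac{\tau_0}{1-\tau_0},\qquad\mu=\frac{\tau_1}{1-\tau_1},\qquad\kappa=\max(\alpha\lambda,\beta\mu).$$

We identify an array $(X_{ij})_{i,j\ge0}$ with the formal series $\sum X_{ij}(-u)^i(-v)^j$, and write $\xi[X]$ for the array $(\xi(X_{ij}))$. With $\sigma=u+v$ and $J=(1+u)(1+v)$, define

$$\psi(\sigma)=\frac{\alpha^2\lambda}{1-\alpha\lambda\sigma}+\frac{\beta^2\mu}{1-\beta\mu\sigma},\qquad K=\frac1{1-uv\psi},\qquad W=\psi K,\qquad H=1+JW,$$

$$L=TK\quad(m\ge3),\qquad L=\frac{TK}{1-\beta\mu\sigma}\quad(m=2).$$

The equation

$$C=L+uvH\,\xi[C],\quad\text{that is,}\quad C_{ij}=L_{ij}+\sum_{a<i,\ b<j}H_{i-1-a,\,j-1-b}\,\xi(C_{ab}), \tag{3}$$

determines $C$ recursively. Put $e_j=\sqrt{C_{jj}}$. Finally, let $\rho$ be the unique solution in $(2\kappa,\infty)$ of

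$$\rho=\frac{\alpha^2\lambda}{\rho-2\alpha\lambda}+\frac{\beta^2\mu}{\rho-2\beta\mu},\quad\text{that is,}\quad\rho^{-2}\psi(2/\rho)=1. \tag{4}$$

In the first cycle of (2) we abbreviate $y_i=y_0^{(i)}$, $z_j=z_0^{(j)}$ and $B_i=E'(y_i)$. In particular, $y_0=x_0$.

For fixed unit vectors, $\langle G_l(h_1\otimes\dots\otimes h_l),h_0\rangle$ is Gaussian with variance $1/N$. Its supremum is at most twice its maximum over $1/(2l+2)$-nets of the spheres, and each net needs at most $(4l+5)^N$ points. By a union bound, the supremum is w.h.p. bounded by a constant. Hence

$$\text{w.h.p. }E\text{ and }E'\text{ are bounded and Lipschitz on each ball, uniformly in }N. \tag{5}$$

Call a random vector *elementary* if it is built from $x_0$ by a fixed finite sequence of the following operations: linear combinations with constant coefficients, $x\mapsto E(x)$, and $(x,h)\mapsto E'(x)h$. Call it *accessible* if, for every $\varepsilon>0$, it is w.h.p. within $\varepsilon$ of an elementary vector. By (5), accessible vectors are w.h.p. bounded and are closed under the same operations.

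**Lemma 2.1** *Under (A₁) and (A₂), accessible vectors $x,y,h,g$ satisfy*

$$
\begin{aligned}
\langle E(x),x_0\rangle&\approx\langle E'(x)h,x_0\rangle\approx0,\\
\langle E(x),E(y)\rangle&\approx\xi(\langle x,y\rangle),\\
\langle E'(x)h,E(y)\rangle&\approx\xi'(\langle x,y\rangle)\langle h,y\rangle,\\
\langle E'(x)h,E'(y)g\rangle&\approx\xi'(\langle x,y\rangle)\langle h,g\rangle+\xi''(\langle x,y\rangle)\langle h,y\rangle\langle x,g\rangle.
\end{aligned}\tag{6}
$$

**Proof.** Write $E=G\Phi$, where $G=(G_2,\dots,G_d)$ and $\Phi(x)=\bigoplus_l\sqrt{\xi_l}\,x^{\otimes l}$. We have $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$. Differentiation shows that the last three formulas hold exactly with $\Phi$ in place of $E$.

For elementary vectors, the computation applies $G$ to a fixed number of vectors, each determined by the earlier outputs. Orthonormalize these vectors successively, adding an arbitrary new direction in case of dependence. Given the earlier outputs, $G$ keeps its original law on the orthogonal complement of the directions already used. The images of the orthonormal vectors are therefore independent $\mathcal N(0,I/N)$ vectors. They are asymptotically orthonormal and orthogonal to $x_0$, which proves (6). The general case follows by approximation and (5). ∎

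The next lemma prepares the input of the frozen steps.

**Lemma 2.2** *Under the conditions (A), the vectors $y_0,\dots,y_m$ are w.h.p. well defined, they are accessible, and $\langle y_i,y_j\rangle\approx\delta_{ij}T_i$. For each $i<m$ there is a fixed $l$ such that $\|B_i^l\|\le1/2$ w.h.p.*

**Proof.** Suppose that the assertions about $y_0,\dots,y_i$ hold, where $i<m$. Put $B=B_i$ and $\tau=\tau_i$. A Newton step can be written as

$$y_{j+1}=E(y_j)+B_j(y_{j+1}-y_j). \tag{7}$$

Since $\xi(0)=\xi'(0)=0$, formulas (6) and (7) give, for accessible $h$ and $j<i$,

$$\langle Bh,y_{j+1}\rangle\approx\xi''(0)\langle h,y_j\rangle\langle y_i,y_{j+1}-y_j\rangle,\qquad\langle E(y_i),y_{j+1}\rangle\approx0. \tag{8}$$

Let $P$ be the orthogonal projection onto $V=\operatorname{span}(y_0,\dots,y_i)$, and let $Q=I-P$. Below, $c$ denotes constants independent of $l$ and $N$, and $o(1)$ is meant in probability for fixed $l$.

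Starting from $\langle Bh,y_0\rangle\approx0$ and applying (8) repeatedly, we get $\langle B^lh,y_i\rangle\approx0$ for $l>i$. For such $l$, (6) gives $\|B^{l+1}h\|^2\approx\tau\|B^lh\|^2$. Taking $h=y_0,\dots,y_i$ yields

$$\|B^lP\|\le c\,\tau^{l/2}+o(1). \tag{9}$$

Now condition on $E(y_j)$ and $B_j$ for $j<i$. These data determine $V$. They reveal $G$ on the span $\mathcal S$ of the vectors $\Phi(y_j)$ and the ranges of $\Phi'(y_j)$, $j<i$, and $G$ keeps its law on $\mathcal S^\perp$. Let $a_0,\dots,a_{i-1}$ solve

$$\sum_{k<i}\xi'(\langle y_j,y_k\rangle)a_k=\xi'(\langle y_j,y_i\rangle),\qquad j<i.$$

The matrix of this system tends to $\operatorname{diag}(\tau_j)$, so $a_k\approx0$. By the exact formulas for $\Phi$, the operator

$$\Psi=\Phi'(y_i)-\sum_{k<i}a_k\Phi'(y_k)$$

maps $V^\perp$ into $\mathcal S^\perp$. On $V^\perp$ it is an isometry times a factor tending to $\sqrt\tau$. Conditionally, $QG\Psi$ on $V^\perp$ is thus that factor times a square matrix $\Gamma$ with independent $\mathcal N(0,1/N)$ entries. Also $\|B-G\Psi\|\approx0$ by (5).

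The theorem of Bai and Yin [2] states that such matrices satisfy $\|\Gamma^l\|\le l+1+o(1)$ for every fixed $l$. Since $(BQ)^l=B(QBQ)^{l-1}Q$, we get $\|(BQ)^l\|\le c(l+1)\tau^{l/2}+o(1)$. Combine this with (9) and the identity

$$B^l=(BQ)^l+\sum_{k=0}^{l-1}B^{k+1}P(BQ)^{l-1-k}.$$

The result is $\|B^l\|\le c(l+1)^2\tau^{l/2}+o(1)$, which is w.h.p. below $1/2$ for a large fixed $l$. The Neumann series of $(I-B)^{-1}$ therefore converges w.h.p., uniformly in $N$. So $y_{i+1}$ is well defined and accessible.

Put $h=y_{i+1}-y_i$. By (6), (7) and (8), $\langle y_{i+1},y_j\rangle\approx0$ successively for $j=0,\dots,i$. Hence $\langle h,y_i\rangle\approx-T_i$ and $\|h\|^2\approx\|y_{i+1}\|^2+T_i$. Taking the squared norm in (7) gives

$$\|y_{i+1}\|^2\approx\xi(T_i)-T_i\xi'(T_i)+T_i^2\xi''(T_i)+\tau\|y_{i+1}\|^2=\eta(T_i)+\tau\|y_{i+1}\|^2.$$

This completes the induction. ∎

**Theorem 2.3** *Under the conditions (A), $\langle z_i,z_j\rangle\approx C_{ij}$ for $0\le i,j\le q$. In particular, $\|x_1-x^*\|\to e_q$ in probability.*

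**Proof.** Put $M=\varphi_0-I=\alpha B_0(I-B_0)^{-1}+\beta B_1(I-B_1)^{-1}$. Then $z_{j+1}=-Mz_j+(I+M)E(z_j)$, so

$$z_j=(-M)^jz_0+\sum_{a<j}(-M)^{j-1-a}(I+M)E(z_a). \tag{10}$$

Call an accessible vector $h$ *transverse* if $\langle h,y_j\rangle\approx0$ for all $j<m$. For transverse $h,g$, for $i,k\in\{0,1\}$ and for $j<m$, formulas (6) and (7) give

$$
\begin{aligned}
\langle B_ih,y_{j+1}\rangle&\approx\delta_{ij}\tau_i\langle h,y_{j+1}\rangle,&\langle E(h),y_{j+1}\rangle&\approx0,\\
\langle B_ih,B_kg\rangle&\approx\delta_{ik}\tau_i\langle h,g\rangle,&\langle B_ih,E(g)\rangle&\approx0.
\end{aligned}\tag{11}
$$

Thus $B_0$, $B_1$ and $E$ preserve transversality. So does $M$, by the Neumann series. It follows that every $z_j$ is transverse.

Call a transverse vector $g$ *fresh* if $\langle B_ih,g\rangle\approx0$ for all transverse $h$ and $i=0,1$. By (11), every $E(z_a)$ is fresh. If $m\ge3$, then $g_0=z_0$ is fresh and $\|g_0\|^2\approx T$. If $m=2$, then $g_0=(I-B_1)z_0$ is fresh and $\|g_0\|^2\approx(1-\tau_1)T$. In both cases $\langle g_0,E(z_a)\rangle\approx0$.

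Consider the Hilbert space with an orthogonal basis consisting of the words in two letters $b_0,b_1$. The empty word $\mathbf1$ has norm one, and each letter $b_i$ multiplies the squared norm by $\tau_i$. Left multiplication by $b_i$ has norm $\sqrt{\tau_i}<1$. Removing first letters one at a time with (11), we find for fresh $g,\tilde g$ that

$$\langle f(B_0,B_1)g,\tilde f(B_0,B_1)\tilde g\rangle\approx\langle f(b_0,b_1)\mathbf1,\tilde f(b_0,b_1)\mathbf1\rangle\,\langle g,\tilde g\rangle. \tag{12}$$

This holds first for words $f,\tilde f$, and then, by the Neumann series, for polynomials in the two resolvents.

It remains to compute in the space of words, where we again write $M$. For a vector $\zeta$ and small $u$, set

$$X=(1-uM)^{-1}\zeta,\qquad Y_i=b_i(1-b_i)^{-1}X.$$

Then $X=\zeta+u(\alpha Y_0+\beta Y_1)$ and $Y_i=b_i(X+Y_i)$. Write $[X]=\langle X(u),X(v)\rangle$, and similarly for other vectors.

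For $\zeta=\mathbf1$, the vectors $\zeta,Y_0,Y_1$ lie in mutually orthogonal subspaces. Hence $[Y_0]=\tau_0\big([X]+(1+\alpha\sigma)[Y_0]\big)$, and likewise for $Y_1$. This gives

$$[Y_0]=\frac{\lambda[X]}{1-\alpha\lambda\sigma},\qquad[Y_1]=\frac{\mu[X]}{1-\beta\mu\sigma}. \tag{13}$$

Therefore $[MX]=\psi[X]$ and $[X]=1+uv\psi[X]$, so $[X]=K$ and $[MX]=W$. Since $(1+M)X=\mathbf1+(1+u)MX$, we also have $[(1+M)X]=H$. For $m\ge3$, (12) shows that the first terms of (10) have limiting Gram array $TK=L$.

For $m=2$, take $\zeta=\sqrt{(1-\tau_1)T}\,(1-b_1)^{-1}\mathbf1$ and put $Z=\zeta+\beta uY_1$. Then $X=Z+\alpha uY_0$ is an orthogonal decomposition, and the first formula in (13) still holds. Moreover,

$$Z=\sqrt{(1-\tau_1)T}\,\mathbf1+b_1(Z+\beta uX),$$

so $(1-\beta\mu\sigma)[Z]=T+\beta^2\mu uv[X]$. It follows that $[X]=T/(1-\beta\mu\sigma)+uv\psi[X]$, that is, $[X]=L$.

Finally, $\langle E(z_a),E(z_b)\rangle\approx\xi(\langle z_a,z_b\rangle)$ by (6). Applying (12) to (10) now proves the theorem by induction on $\max(i,j)$. ∎

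To study (3) we use two orders. Write $X\preceq Y$ if all finite principal sections of $Y-X$ are positive semidefinite. Write $X\le Y$ if every coefficient of $u^iv^j$ in $Y-X$ is nonnegative.

Both kinds of positivity are preserved by sums and products of series. For $\preceq$, this is because a positive finite section is a sum of terms $f(u)f(v)$. By the Schur product theorem, $X\mapsto\xi[X]$ is increasing for $\preceq$ on positive arrays. If $\xi$ is an odd polynomial, the same is true for $\le$. The series $1$, $uv$, $J$ and $e^{s\sigma}$ ($s\ge0$) are positive in both orders. Coefficient by coefficient, for $x>0$,

$$\frac x{1-x\sigma}=\int_0^\infty e^{-s/x}e^{s\sigma}ds,\qquad\psi=\int_0^\infty\big(\alpha e^{-s/(\alpha\lambda)}+\beta e^{-s/(\beta\mu)}\big)e^{s\sigma}ds, \tag{14}$$

where a term of weight zero is omitted. Hence $\psi,K,W,H,L$ are positive in both orders, and $K,W,H$ increase with $\psi$.

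**Lemma 2.4** *Assume the conditions (A).*

*(a) Let $X=S+uvH\xi[X]$ and $\tilde X=\tilde S+uv\tilde H\xi[\tilde X]$, where $0\preceq S\preceq\theta\tilde S$, $H\preceq\tilde H$ and $0<\theta\le1$. Then $X\succeq S$ and $\theta\tilde X-X\succeq\theta\tilde S-S$. For odd $\xi$ the same holds with $\le$.*

*(b) For every $\rho_1>\rho$ we have $L_{jj}+H_{jj}=O(\rho_1^{2j})$. Also $\liminf e_j^{1/j}\ge\rho$.*

*(c) For $j\ge1$,*

$$\xi(e_{j-1}^2)\le e_j^2\le L_{jj}+\Big(\sum_{a<j}\sqrt{H_{j-1-a,\,j-1-a}\;\xi(e_a^2)}\Big)^2. \tag{15}$$

*(d) We have $\sum_{j\ge1}e_j^2\le Z$ whenever a number $Z>0$ satisfies*

$$\sum_{j\ge1}L_{jj}+\Big(\sqrt{\xi(T)}+\sqrt{\xi(Z)}\Big)^2\sum_{j\ge0}H_{jj}\le Z. \tag{16}$$

**Proof.** (a) Iterate both equations from zero. Each entry stabilizes after finitely many iterations. The relation $0\preceq X\preceq\theta\tilde X$ is preserved, because $\xi[\theta\tilde X]\preceq\theta^2\xi[\tilde X]$. Substituting this relation into the equations gives the claim.

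(b) The series $K,L,H$ have nonnegative coefficients. By (4), they converge at $u=v>0$ exactly when $u<1/\rho$. This gives the upper bound.

The entry $K_{jj}>0$ of $K=\sum_l(uv\psi)^l$ is a weighted sum over lattice paths from $(0,0)$ to $(j,j)$ whose steps have two positive coordinates. Keeping only the paths through a given diagonal point shows that $K_{i+j,i+j}\ge K_{ii}K_{jj}$. By Fekete's lemma, $K_{jj}^{1/(2j)}$ tends to its supremum $\rho_0$. Since $K\succeq0$, we have $|K_{ij}|\le\rho_0^{i+j}$, and hence $\rho_0\ge\rho$. Now use $e_j^2\ge L_{jj}\ge TK_{jj}$.

(c) The lower bound follows from $H\succeq1$. For the upper bound, apply $|X_{ab}|\le\sqrt{X_{aa}X_{bb}}$ to $H$ and $\xi[C]$ in (3).

(d) Suppose that $\sum_{1\le a<n}e_a^2\le Z$. Since $\sqrt{\xi(s)}/s$ is nondecreasing,

$$\sum_{a<n}\sqrt{\xi(e_a^2)}\le\sqrt{\xi(T)}+\sqrt{\xi(Z)}.$$

Sum (15) over $1\le j\le n$ and use Young's convolution inequality. By (16), $\sum_{1\le j\le n}e_j^2\le Z$. Induction on $n$ completes the proof. ∎

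Define the radius

$$r(\alpha)=\sup\{t\in(0,\bar t):\ \sup\nolimits_je_j<\infty\}.$$

**Theorem 2.5** *Assume the conditions (A). Then $0<r(\alpha)<\bar t$, and the following hold.*

*(i) If $t<r(\alpha)$, then $\rho<1$ and $\lim_{q\to\infty}e_q^{1/q}=\rho$. For every sufficiently large fixed $q$, method (2) is w.h.p. well defined and convergent to $x^*$.*

*(ii) If $r(\alpha)<t<\bar t$, then $e_q\to\infty$ as $q\to\infty$.*

**Proof.** As $t\to0$, we have $\lambda,\mu,T\to0$. Evaluating the series at $u=v=1$ gives $\sum_{j\ge1}L_{jj}=o(T)$ and $\sum H_{jj}\to1$, uniformly in $\alpha$. Thus (16) holds with $Z=T$ for small $t$, and $\inf_\alpha r(\alpha)>0$.

If $\xi(e_j^2)>e_j^2$ for one index $j$, the lower bound in (15) forces $e_q\to\infty$. This proves (ii). It also gives $r(\alpha)<\bar t$, since $e_0^2=T\to\infty$ as $t\uparrow\bar t$.

Let $t<r(\alpha)$. Choose $\tilde t>t$ for which $\tilde C_{jj}$ is bounded, where a tilde marks quantities at $\tilde t$. Lemma 2.4(b) gives $\tilde\rho\le1$, and so $\rho<1$ by (4).

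By (14), $K\preceq\tilde K$ and $H\preceq\tilde H$. We claim that $L\preceq\theta\tilde L$ for some $\theta<1$. This is clear when $L=TK$. In the remaining case $m=2$, $\beta>0$, write

$$L=\frac T{\beta\mu}\cdot\frac{\beta\mu}{1-\beta\mu\sigma}\cdot K,\qquad\frac T\mu=\frac{\eta(T_1)}{\xi'(T_1)}.$$

The function $\eta(s)/\xi'(s)$ is $s$ times the mean of the increasing sequence $(l-1)^2/l$ with weights $l\xi_ls^l$. It is therefore strictly increasing, and the claim follows from (14). Lemma 2.4(a) now gives $C\preceq\theta\tilde C$.

Call an array $Y$ *negligible* if $Y\succeq0$ and $Y_{jj}\to0$. Suppose that $C\preceq\theta\tilde C+Y$ with $Y$ negligible and $0<\theta<1$. The array $Y_1=\xi[\theta\tilde C+Y]-\xi[\theta\tilde C]$ is negligible, because $\tilde C_{jj}$ is bounded. By (3),

$$C\preceq\theta^2\tilde C+(L+uvHY_1).$$

The last bracket is negligible. Indeed, $L_{jj}$ and $H_{jj}$ decay geometrically, and the diagonal of $uvHY_1$ is bounded as in (15). We may therefore square $\theta$ as often as we wish. Hence $e_j\to0$.

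Fix $\rho_1\in(\rho,1)$. Then $A=\sum_l\sqrt{H_{ll}}\,\rho_1^{-l-1}$ is finite, and $\sqrt{\xi(e_a^2)}\le e_a/(2A)$ for all large $a$. By (15), there is a constant $c$ such that

$$e_j\rho_1^{-j}\le c+\tfrac12\max_{a<j}e_a\rho_1^{-a}.$$

Thus $e_j=O(\rho_1^j)$. Together with Lemma 2.4(b), this gives $e_j^{1/j}\to\rho$.

By (5), there is $\delta>0$, independent of $N$, such that w.h.p. $\|E'(x)\|\le1/5$ for $\|x\|\le\delta$. For $x,z$ in this ball,

$$\|z-F'(x)^{-1}F(z)\|=\|F'(x)^{-1}(E(z)-E'(x)z)\|\le\tfrac12\|z\|.$$

Every substep of (2) is a convex combination of steps of this form. So the method converges once some $x_n$ lies in the ball. By Theorem 2.3, this happens w.h.p. for $n=1$ whenever $e_q<\delta$. ∎

We can now compare weights. Write $\rho(\alpha)$ and $e_q(\alpha)$ to show the dependence on $\alpha$, and put

$$\alpha_*=\frac\mu{\lambda+\mu},\qquad\frac1\nu=\frac1\lambda+\frac1\mu,\qquad R(x)=x+\sqrt{x^2+x}.$$

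**Theorem 2.6** *Assume the conditions (A).*

*(i) The function $\rho(\alpha)$ is strictly decreasing on $[0,\alpha_*]$ and strictly increasing on $[\alpha_*,1]$, and*

$$\rho(0)=R(\mu),\qquad\rho(1)=R(\lambda),\qquad\rho(\alpha_*)=R(\nu).$$

*(ii) If $m\ge3$, the same monotonicity holds for $e_q(\alpha)$, for every $q\ge1$. Thus $\alpha_*$ is the unique optimal weight for all $q$ simultaneously.*

*(iii) Suppose that $m\ge3$ or that $\xi$ is odd, and let $0<\alpha<1$. If $\alpha\lambda<\mu$, then $e_q(\alpha)<e_q(0)$ for every $q\ge1$. If $\alpha\lambda<\mu$ holds at $t=r(0)$, then $r(\alpha)>r(0)$.*

*(iv) If $m\ge3$, then (iii) also holds with the condition $\beta\mu<\lambda$ and with weight $1$ in place of weight $0$. In particular, some $\alpha\in(0,1)$ satisfies $r(\alpha)>\max\{r(0),r(1)\}$.*

**Proof.** For a differentiable, strictly convex $f$, the function

$$\alpha\mapsto\frac{f(\alpha\lambda)}\lambda+\frac{f(\beta\mu)}\mu$$

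has derivative $f'(\alpha\lambda)-f'(\beta\mu)$, which has the sign of $\alpha-\alpha_*$. With $f(x)=x^{l+2}$, this function is the coefficient of $\sigma^l$ in $\psi$. So every coefficient of $\psi$ strictly decreases as $\alpha$ moves towards $\alpha_*$. By (4), so does $\rho$. At $\alpha=0,1,\alpha_*$ we have $\psi=x/(1-x\sigma)$ with $x=\mu,\lambda,\nu$ respectively, and (4) becomes $\rho^2-2x\rho-x=0$. This proves (i).

Next take $f(x)=xe^{-s/x}$ with $s>0$, for which $f''(x)=s^2x^{-3}e^{-s/x}>0$. By (14), $\psi$ also decreases in the order $\preceq$ as $\alpha$ moves towards $\alpha_*$. For $m\ge3$, the same is then true of $H$ and $L=TK$. Moreover, $L_{qq}$ strictly decreases for $q\ge1$, by the previous paragraph. Lemma 2.4(a) with $\theta=1$ proves (ii).

For (iii), let $\trianglelefteq$ denote $\preceq$ if $m\ge3$ and $\le$ if $m=2$. We have $\psi\trianglelefteq\kappa/(1-\kappa\sigma)$. With $\gamma=\kappa/(1+\kappa)$, it follows that

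$$W\trianglelefteq\frac\kappa{1-\kappa\sigma-\kappa uv}=\sum_{l\ge0}\gamma^{l+1}J^l,\qquad L\le\frac T{1-\kappa\sigma-\kappa uv}\quad(m=2). \tag{17}$$

These bounds hold for every $\xi$, and they are equalities for weight $0$.

Let a tilde mark quantities at weight $0$ and distance $\tilde t$, and suppose that $\kappa<\tilde\mu$. Put $\theta=\gamma/\tilde\gamma$, so that $\kappa/\tilde\mu\le\theta<1$. Also put $\ell=L/T-1$, which equals $uvW$ when $m\ge3$. From (17),

$$W\trianglelefteq\theta\tilde W,\qquad H\trianglelefteq\tilde H,\qquad\ell\trianglelefteq\theta\tilde\ell,\qquad\tilde\gamma\,uv\trianglelefteq\tilde\ell.$$

Since $C_{00}=T$, the series $X=C-T$ solves $X=S+uvH\xi[X]$ with

$$S=T\ell+\xi(T)\,uv(1+JW).$$

The preceding inequalities give

$$\tilde S-S\ \trianglerighteq\ (\tilde T-\theta T)\tilde\ell+\big(\xi(\tilde T)-\xi(T)\big)uv+\big(\xi(\tilde T)-\theta\xi(T)\big)uvJ\tilde W. \tag{18}$$

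First take $\tilde t=t$. The hypotheses $\alpha>0$ and $\alpha\lambda<\mu$ give $\kappa<\mu$. The right side of (18) dominates $(1-\theta)T\tilde\ell$, whose diagonal entries are positive for $q\ge1$. Lemma 2.4(a) gives $e_q(\alpha)<e_q(0)$.

Now suppose that $\alpha\lambda<\mu$ at $r(0)$, and let $\tilde t\uparrow r(0)$ and $t\downarrow r(0)$. Then $\theta$ tends to a limit below one, while $T$ and $\tilde T$ have the same positive limit. The first term of (18) eventually absorbs the second, because $\tilde\ell\trianglerighteq\tilde\gamma\,uv$, and the third term is eventually positive. By Lemma 2.4(a), $e_q\le\tilde e_q$ for all $q\ge1$. The sequence $\tilde e_q$ is bounded, so $r(\alpha)\ge t>r(0)$.

For $m\ge3$, the series $L$ and $H$ are symmetric under $(\alpha,\lambda)\leftrightarrow(\beta,\mu)$. The same argument therefore proves the first part of (iv). For the last assertion, take $\alpha$ close to whichever endpoint has the larger radius. ∎

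**Remark 2.7** For $m\ge3$, the equal weights of [1] beat both single inverses for every $q\ge1$ whenever $\mu/2<\lambda<2\mu$. As $t\to0$ we have $\alpha_*\to0$, in agreement with the orders found in the Introduction.

The restriction $m\ge3$ in (ii) is necessary. For $m=2$,

$$e_1^2=T(\alpha^2\lambda+\beta^2\mu+2\beta^2\mu^2)+\xi(T)(1+\alpha^2\lambda+\beta^2\mu),$$

and this is not stationary at $\alpha_*$.

We make no claim at $t=r(\alpha)$, or for $q$ growing with $N$. Above the radius we prove that, for large fixed $q$, the first cycle w.h.p. leaves any prescribed ball. We do not exclude a return in a later cycle.

## 3. Numerical examples

We take $m=2$. By Theorem 2.5, $\rho\ge1$ implies $r(\alpha)\le t$. In particular, $\rho(1)\ge1$ when $\tau_0\ge1/4$, and $\rho(0)\ge1$ when $\tau_1\ge1/4$.

Lower bounds come from (16). If $\rho<1$, the diagonal sums in (16) are obtained by averaging the series over $u=e^{i\vartheta}$, $v=e^{-i\vartheta}$. There $uv=1$ and $\sigma=2\cos\vartheta$, and the mean of $1/(a-\sigma)$ is $(a^2-4)^{-1/2}$ for $a>2$. The coefficients of $L/T$ and $H$ increase with $\lambda$ and $\mu$, so these parameters may be rounded upwards.

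**Example 3.1** Consider cubic systems, with $\xi(s)=s^3/3$. Then $\tau_i=T_i^2$, $T_1=\frac43\lambda T_0$ and $T=\frac43\mu T_1$. At $t=2^{-1/2}$ we have $\tau_0=1/4$, and at $t=0.785$ we have $\tau_1=0.2530\ldots$

At $t=0.79$,

$$\lambda=0.6380\ldots<\tfrac{16}{25},\qquad\mu=0.3924\ldots<\tfrac25,\qquad T^2/3=0.0257\ldots<0.026.$$

Take $\alpha=1/2$ and the rounded values of $\lambda$ and $\mu$. Then $\kappa=8/25$ and $\psi(2)=11/18<1$, so $\rho<1$. On the circle,

$$\frac LT=\frac{25/17}{5/2-\sigma}+\frac{60/17}{37/8-\sigma},\qquad H=\frac{225/68}{5/2-\sigma}+\frac{477/272}{37/8-\sigma}.$$

Hence $\sum_{j\ge1}L_{jj}<0.83\,T$ and $\sum H_{jj}<2.63$. Condition (16) holds with $Z=1.21\,T$, because

$$0.83+0.026\cdot(1+1.331)^2\cdot2.63<1.21.$$

The same bounds hold for slightly larger $t$. Therefore

$$r(1)\le2^{-1/2},\qquad r(0)\le0.785,\qquad r(1/2)>0.79.$$

At $t=0.79$, the rounded values of $\rho(1)$, $\rho(0)$ and $\rho(1/2)$ are $1.66$, $1.13$ and $0.875$. With either inverse alone, the limiting error tends to infinity with $q$. With the mean used in [1], the method converges w.h.p. for every large fixed $q$.

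**Example 3.2** Consider quadratic systems, with $\xi(s)=s^2/2$. Then $\tau_i=T_i$, $T_1=\lambda T_0/2$ and $T=\mu T_1/2$. We have $\tau_0=1/4$ at $t=1/2$, and $\tau_1=1/4$ at $t=2^{-1/2}$. At $t=2/3$ and $\alpha=1/2$, we have $\lambda=4/5$, $\mu=8/37$ and $\psi(2)=31/29>1$, so $\rho>1$.

For $\kappa<1/3$, put $D=((1+\kappa)(1-3\kappa))^{-1/2}$. By (17), $\sum_{j\ge0}L_{jj}\le TD$ and $\sum H_{jj}\le(1+\kappa)D$. With $Y=T+Z$, condition (16) follows from

$$TD+\tfrac12(1+\kappa)DY^2\le Y,$$

which has a solution $Y>T$ whenever $3\kappa+2T\le1$. For $\alpha=0$ and $t=0.70$ we find $3\kappa+2T=0.996\ldots$, and for $\alpha=1/4$ and $t=0.72$ we find $0.978\ldots$ Consequently

$$r(1)\le\tfrac12,\qquad r(1/2)\le\tfrac23,\qquad0.70<r(0)\le2^{-1/2},\qquad r(1/4)>0.72.$$

Here equal weights give a smaller radius than the newer inverse alone, while the weights $(1/4,3/4)$ give a larger radius than either inverse.
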